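# Self-Correction of Diffusion Models Under the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models generate data with a learned denoiser, and training controls this denoiser only in mean square. It may be arbitrarily wrong on rare inputs, so the model may output points far from the data. We ask whether such a denoiser can repair its own mistakes.

Let the data have a density bounded above and below on a $\beta$-smooth $d$-dimensional manifold, and let the denoiser have root mean square error $\varepsilon$. We show that polylogarithmically many evaluations of the denoiser move *any* given point to within $O(\varepsilon^{2\beta/(2\beta+d)})$ of the manifold. The failure probability is as small as desired, and no bound depends on the ambient dimension. This distance is a sharp threshold: at smaller distances $r\ge\varepsilon$, every sampler misses the manifold with probability of order $\varepsilon^2/r^2$ in the worst case. We also obtain a sampler whose $W_\infty$ error, outside an event of arbitrarily small probability, has the optimal order $\varepsilon^{2/(d+2)}$.

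## 1 Introduction

A diffusion model is trained to remove Gaussian noise from data, and it generates samples by applying the resulting denoiser at decreasing noise levels. The training loss is an average over noisy data, so it says nothing about any particular input. Models with a small loss can therefore produce samples far from the support of the data, often called hallucinations [3].

Azangulov, Rousseau and Deligiannidis [4] study data on a $d$-dimensional manifold $M\subset\mathbb R^D$ and obtain a nearly minimax $W_1$ rate with only logarithmic dependence on $D$. Besides a small loss, their argument uses a tail bound on the learned denoiser, which their architecture enforces. Their sampler exploits this bound by discarding predictions that contradict earlier ones.

This suggests a question about arbitrary denoisers. *If we know only that the loss is small, can we cross-check the denoiser against itself to obtain guarantees at every point, and down to what resolution?* We determine this resolution up to constants that do not depend on $D$.

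### 1.1 Related Works

Mean square score accuracy gives sampling guarantees in total variation or relative entropy [9], including guarantees free of the ambient dimension [2, 19]. Wasserstein bounds governed by the intrinsic dimension appear in [4, 12, 26]. Zhou [25] shows that a small score error alone does not give Wasserstein convergence, and restores convergence by projecting the denoiser onto a known convex set. Such guarantees leave room for a polynomially small fraction of distant samples (see Example 1).

Permenter and Yuan [18] analyze denoisers as approximate projections under a pointwise error model. Projection guarantees for particular estimators or training objectives are proved in [8, 15, 21]. Re-noising followed by denoising is used in practice for purification [17] and outlier detection [13]. To our knowledge, no earlier result derives a guarantee for every input, or in $W_\infty$, from mean square accuracy alone.

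We borrow several ideas. Turning average-case accuracy into worst-case accuracy by random queries and voting is the self-correction of Blum, Luby and Rubinfeld [6]. Controlling the posterior through Gaussian suprema comes from [4], and local polynomial charts come from [1]. Tangent spaces are extracted from scores in [22], and posterior moments from derivatives of a denoiser in [16]. The exponent $2/(d+2)$ is the one that relates $W_\infty$ to $W_2$ on a convex domain [7].

### 1.2 Our Contribution

We construct a corrector that treats the denoiser as a black box. It moves any point to within $O(\varepsilon^{2\beta/(2\beta+d)})$ of $M$, and the displacement is at most a constant times the original distance to $M$. It can therefore be appended to any sampler while keeping that sampler's Wasserstein rate. The density need not be smooth, and for $\beta=1$ the support need not be a manifold.

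The same method gives a tail bound of the kind used in [4], for any architecture and at all noise levels above this resolution. It also yields a sampler with $W_\infty$ error $O(\varepsilon^{2/(d+2)})$ outside an arbitrarily unlikely event. We prove matching lower bounds for both exponents.

Section 2 sets up the model and Section 3 states the results. Sections 4 and 5 construct the corrector, Section 6 analyzes the sampler, and Section 7 proves the lower bounds. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Score-Matching Generative Models

Let $\mu$ be a probability measure whose support $M$ lies in the closed unit ball of $\mathbb R^D$. Let $Y\sim\mu$ and $Z\sim\mathcal N(0,\mathrm{Id}_D)$ be independent, and let $\mu_s$ be the law of $Y+sZ$. The denoiser is
$$e_s(x)=\mathbb E[Y\mid Y+sZ=x],$$
and the score of $\mu_s$ is $(e_s(x)-x)/s^2$. We are given a measurable estimate $\hat e_s(x)$, with error $\mathcal E(s)=\int\|\hat e_s-e_s\|^2d\mu_s$. Projection onto the unit ball cannot increase this error, so we assume $\|\hat e_s\|\le1$.

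**Assumption A.** For every $\sigma\in[\varepsilon,1/\varepsilon]$,
$$\int_\sigma^{2\sigma}\mathcal E(s)\,\frac{ds}{s(1+s^2)}\le\varepsilon^2 .$$

Under the substitution $s^2=e^{2t}-1$, this is the weighted score matching loss of [4, Section 6], restricted to one dyadic block. So Assumption A holds whenever that loss over $t\in[\varepsilon^2/4,\log(3/\varepsilon)]$ is at most $\varepsilon^2$.

Suppose that $\hat e$ is the exact denoiser of another measure $\nu$ on the unit ball. De Bruijn's identity and the convexity of relative entropy give, as in [4, Section 5.2],
$$\int_\sigma^\infty\mathcal E(s)s^{-3}ds=\mathsf{KL}(\mu_\sigma\|\nu_\sigma)\le \frac{W_2^2(\mu,\nu)}{2\sigma^2}.$$
Consequently
$$W_2^2(\mu,\nu)\le\varepsilon^2/2\quad\Longrightarrow\quad\text{Assumption A holds.}\tag{2.1}$$

**Example 1.** Take any $y_0$ in the unit ball and $\nu=(1-\varepsilon^2/8)\mu+(\varepsilon^2/8)\delta_{y_0}$. The denoiser of $\nu$ satisfies Assumption A and is exactly consistent across noise levels. Yet a sampler that reproduces $\nu$ outputs $y_0$ with probability $\varepsilon^2/8$.

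### 2.2 Manifold Hypothesis

**Assumption B.** For all $v\in M$ and $0<r\le2$, we have $a^{-1}r^d\le\mu(B(v,r))\le ar^d$.

**Assumption C.** The set $M$ is a smooth, compact, connected $d$-dimensional manifold without boundary, of reach at least $\tau$. For each $v\in M$, the local inverse $\Phi_v:B_{T_vM}(0,\tau/8)\to M$ of the tangent projection satisfies $\|\Phi_v\|_{C^\beta}\le L$. The density of $\mu$ lies between $p_{\min}>0$ and $p_{\max}$.

Here $\beta$ is a positive integer. We call $(\mu,\hat e)$ *admissible* if it satisfies Assumptions A and B and, when $\beta\ge2$, also Assumption C.

We use the following standard consequences of Assumption C [1, 11]. For $v,v'\in M$ and $\xi\in T_vM$,
$$\|\mathrm{pr}_{(T_vM)^\perp}(v'-v)\|\le\frac{\|v'-v\|^2}{2\tau},\qquad \operatorname{dist}(v+\xi,M)\le C\|\xi\|^2.\tag{2.2}$$
The chart $\Phi_v$ covers $M\cap B(v,c)$. The curvature and the intrinsic diameter are bounded, and the geodesic distance satisfies $d_M(v,v')\le C\|v-v'\|$.

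### 2.3 Notation

Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,\beta,a,\tau,L,p_{\min},p_{\max}$. They never depend on $D$, $\varepsilon$ or the failure probability $\delta\in(0,1/2)$. Algorithms know these parameters and $\varepsilon$, and we assume that $\varepsilon$ is below a small constant. Put
$$\sigma_1=\varepsilon^{\frac2{d+2}},\qquad\sigma_\beta=\varepsilon^{\frac2{2\beta+d}},\qquad\rho=\varepsilon^{\frac{2\beta}{2\beta+d}}.$$
Thus $\rho=\sigma_\beta^\beta=\varepsilon\sigma_\beta^{-d/2}$. For $\beta\ge2$ we have $\rho\ll\sigma_1\ll\sigma_\beta$.

The *majority vote* among $N$ points selects the point around which the smallest ball contains more than half of them [14]. Suppose the points are independent and each is within $r$ of a target with probability at least $2/3$. By Hoeffding's inequality, the selected point is then within $3r$ of the target with probability at least $1-e^{-N/18}$.

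## 3 Correction of the Denoiser in High Dimension

**Theorem 3.1.** *There are randomized algorithms $\mathcal C$ and $\tilde e_\sigma$, each using $O(\log\frac1\varepsilon\log\frac1{\varepsilon\delta})$ evaluations of $\hat e$, with the following properties for every admissible pair.*

*(i) The output of $\mathcal C$ lies in the unit ball. For every $y\in\mathbb R^D$, with probability at least $1-\delta$,*
$$\operatorname{dist}(\mathcal C(y),M)\lesssim\varepsilon^{\frac{2\beta}{2\beta+d}}\qquad\text{and}\qquad\|\mathcal C(y)-y\|\lesssim\operatorname{dist}(y,M).$$

*(ii) For every $y\in M$ and $\sigma>0$, with probability at least $1-\delta$ over $Z$ and the algorithm,*
$$\|\tilde e_\sigma(y+\sigma Z)-y\|\lesssim\sigma\sqrt{\log(1/\delta)}+\varepsilon^{\frac{2\beta}{2\beta+d}}.$$

The point $y$ may be chosen by an adversary who knows $\mu$ and $\hat e$ but not the algorithm's randomness.

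If a sampler has output law $\nu$, applying (i) under an optimal coupling shows that the corrected law $\nu'$ satisfies
$$W_p(\mu,\nu')\le CW_p(\mu,\nu)+2\delta^{1/p},\qquad1\le p<\infty .$$
The next result treats $p=\infty$.

**Theorem 3.2.** *Let $\beta,d\ge2$. There is a sampler using $\varepsilon^{-2}+O(\log\frac1\varepsilon\log\frac1{\varepsilon\delta})$ evaluations with the following property. For every admissible pair, its output $\hat Y$ can be coupled with $Y\sim\mu$ so that, with probability at least $1-\delta$,*
$$\operatorname{dist}(\hat Y,M)\lesssim\varepsilon^{\frac{2\beta}{2\beta+d}}\qquad\text{and}\qquad\|\hat Y-Y\|\lesssim\varepsilon^{\frac2{d+2}}.$$

Neither distance grows as $\delta\to0$. Only the number of evaluations does.

For the lower bounds, let $D>d$ and let $\mu^0$ be uniform on a $d$-sphere $M^0$ of radius $1/2$ centered at the origin. We take the parameters in Assumptions B and C generous enough to allow small $C^\beta$ deformations of $\mu^0$, as well as all measures with density between $1/2$ and $3/2$ relative to $\mu^0$.

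**Theorem 3.3.** *Consider any sampler, even one that sees the whole function $\hat e$.*

*(i) For each $r\in[\varepsilon,c\rho]$, there is an admissible pair for which $\mathbb P(\operatorname{dist}(\hat Y,M)>r)\gtrsim\varepsilon^2/r^2$.*

*(ii) There is an admissible pair for which every coupling of $\hat Y$ with $Y\sim\mu$ has $\mathbb P(\|\hat Y-Y\|>c\sigma_1)\gtrsim\sigma_1^d$.*

**Corollary 3.4.** *Let $\beta\ge2$ and $H(r)=\inf\sup\mathbb P(\operatorname{dist}(\hat Y,M)>r)$, where the infimum is over samplers and the supremum is over admissible pairs. Then*
$$H(r)\asymp\frac{\varepsilon^2}{r^2}\quad\text{for }\varepsilon\le r\le c\rho,\qquad\qquad H(r)=0\quad\text{for }r\ge C\rho .$$

### 3.1 Construction of the corrector

A *probe* at $(y,\sigma)$ draws $s$ uniformly from $[\sigma,2\sigma]$, sets $x=y+sZ$ with fresh $Z$, and returns the *answer* $\hat e_s(x)$.

If $y$ is within $O(\sigma)$ of $M$, a probe is usually accurate to $O(\varepsilon\sigma^{-d/2})$. We start at $\sigma=1$ and use a vote among probes to halve the distance to $M$. This makes probes at level $\sigma/2$ reliable, and we repeat down to level $\sigma_1$.

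For $\beta\ge2$ we then return to the larger level $\sigma_\beta$ and recover a polynomial chart of $M$ from a bounded number of evaluations. At that level, the Taylor error and the probe error both have order $\rho$.

## 4 High Probability Bounds on the Denoiser

The first result extends the posterior concentration of [4, Section 4] to centers outside $M$. It needs only Assumption B and is proved in Appendix A.

**Proposition 4.1.** *Let $y\in\mathbb R^D$, let $v$ be a nearest point of $M$, and let $0<s\le2$. Let $\Pi$ be the posterior law of $Y$ at noise level $s$, given the observation $x=y+sZ$. There is a random variable $G\ge0$ with $\mathbb P(G>t)\le Ce^{-ct}$ such that*
$$\int e^{\|Y-v\|^2/8s^2}d\Pi\le C\exp\big(2G+4\operatorname{dist}(y,M)^2/s^2\big),\tag{4.1}$$
$$\|e_s(x)-v\|\le\Big(\int\|Y-v\|^2d\Pi\Big)^{1/2}\le6\operatorname{dist}(y,M)+Cs\sqrt{1+G}.\tag{4.2}$$
*Moreover, for every $\lambda>0$,*
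$$\mathbb E\operatorname{dist}(e_s(x),M)^2\le\lambda\operatorname{dist}(y,M)^2+C_\lambda s^2.\tag{4.3}$$

By (4.3), adding noise and then denoising contracts the distance to $M$, even when $y$ has many nearest points. The second result transfers average accuracy to every center near $M$.

**Proposition 4.2.** *Let $R\ge1$, $\theta\in(0,1)$ and $\varepsilon\le\sigma\le1$. If $\operatorname{dist}(y,M)\le R\sigma$, then a probe at $(y,\sigma)$ satisfies*
$$\mathbb P\big(\|\hat e_s(x)-e_s(x)\|>C_{R,\theta}\,\varepsilon\sigma^{-d/2}\big)\le\theta .$$
*The center $y$ may depend on $s$.*

*Proof.* Put $u=(Y-y)/s$. The density of $\mu_s$ with respect to $\mathcal N(y,s^2\mathrm{Id}_D)$, evaluated at $x$, is
$$f=\int e^{\langle Z,u\rangle-\|u\|^2/2}d\mu .$$
Let $v$ be a point of $M$ nearest to $y$, and let $\bar u$ be the $\mu$-average of $u$ over $B(v,s)$. On this ball $\|u\|\le R+1$, so Jensen's inequality gives
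$$f\ge a^{-1}\sigma^d\exp\big(\langle Z,\bar u\rangle-(R+1)^2/2\big).$$
Hence $f\ge c_{R,\theta}\sigma^d$ with probability at least $1-\theta/2$. On the other hand, Assumption A gives
$$\mathbb E\big[f\,\|\hat e_s(x)-e_s(x)\|^2\big]=\mathbb E\,\mathcal E(s)\le10\varepsilon^2.\tag{4.4}$$
Markov's inequality finishes the proof. ∎

## 5 Manifold Approximation

### 5.1 Coarse Correction

**Proposition 5.1.** *Under Assumptions A and B, any $y\in\mathbb R^D$ can be moved, using $O(\log\frac1\varepsilon\log\frac1{\varepsilon\delta})$ probes, to a point $y_1$ such that with probability at least $1-\delta$,*
$$\operatorname{dist}(y_1,M)\lesssim\sigma_1\qquad\text{and}\qquad\|y_1-y\|\lesssim\operatorname{dist}(y,M).$$

*Proof.* By Assumption B, there is a constant $J$ such that every set $M\cap B(v,8r)$ with $v\in M$ is covered by $J$ balls of radius $r/16$. Put $\theta=1/(8J)$.

*One round.* Let $K\sigma_1\le\sigma\le1$ and $r=R\sigma$, with constants $R\ge2$ and $K\ge1$ chosen below. Suppose that the current point $y$ has $\operatorname{dist}(y,M)\le r$, with nearest point $v$. Call an answer $b$ to a probe at $(y,\sigma)$ *good* if
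$$\operatorname{dist}(b,M)\le r/16\qquad\text{and}\qquad\|b-v\|\le6\operatorname{dist}(y,M)+r/16 .$$
Choose $\lambda$ small and then $R$ large. By (4.2), (4.3) and Markov's inequality, the exact value $e_s(x)$ satisfies both bounds with $r/32$ in place of $r/16$, except with probability $\theta/2$.

Next, $\varepsilon\sigma^{-d/2}=\sigma(\sigma_1/\sigma)^{1+d/2}$. So for large $K$, Proposition 4.2 bounds the probe error by $r/32$, except with probability $\theta/2$. An answer is therefore good with probability at least $1-\theta$.

Make $N$ independent probes. With probability at least $1-e^{-cN}$, at most $N/(4J)$ answers are bad. Call a point *supported* if at least $N/(2J)$ answers lie within $r/4$ of it. Keep $y$ if it is supported, and otherwise move to any supported answer. When at most $N/(4J)$ answers are bad, the following hold.

- A supported answer exists. The good answers lie in $J$ balls of radius $r/8$, and one of these balls contains at least $N/(2J)$ of them.
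- Every supported point is within $r/4$ of a good answer. It is therefore within $r/2$ of $M$ and within $8r$ of $y$.
- If $\operatorname{dist}(y,M)\le r/64$, then every good answer is within $11r/64<r/4$ of $y$, so $y$ is kept.

*Iteration.* First project $y$ onto the unit ball. This moves it by at most $\operatorname{dist}(y,M)$ and does not increase its distance to $M$, which is now at most $2$. Then run one round for each $\sigma=1,\frac12,\frac14,\dots$ with $\sigma\ge K\sigma_1$, taking $N=C\log\frac1{\varepsilon\delta}$.

Each successful round establishes the hypothesis of the next, and the final distance is at most $RK\sigma_1$. No round moves the point until $r<64\operatorname{dist}(y,M)$. The later moves sum to $O(\operatorname{dist}(y,M))$. ∎

### 5.2 Local Charts

Let $\beta\ge2$ and write $\sigma=\sigma_\beta$. Fix $y$ with $\operatorname{dist}(y,M)\le\sigma/4$, let $v$ be its nearest point in $M$, and put $T=T_vM$.

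Make $N_0$ independent probes at $(y,\sigma)$, with answers $b_1,\dots,b_{N_0}$. Let $U$ be the matrix whose columns are all the differences $(b_i-b_j)/\sigma$. Let the columns of $P\in\mathbb R^{D\times d}$ be the $d$ leading left singular vectors of $U$.

**Lemma 5.2.** *For a suitable constant $N_0$, with probability at least $0.95$ we have $\|\mathrm{pr}_{T^\perp}P\|_{op}\lesssim\sigma$.*

On this event, apply the inverse function theorem to $P^T(\Phi_v-y)$. For $s\in[\sigma,2\sigma]$, it shows that $M\cap B(v,c)$ is contained in a piece of $M$ of the form $\{y+s\psi(z):\|z\|\le c'/\sigma\}$, where
$$P^T\psi(z)=z,\qquad\|\psi(0)\|\lesssim1,\qquad\|d^l\psi\|_{op}\lesssim\sigma^{l-1}\quad(1\le l\le\beta).\tag{5.1}$$

**Lemma 5.3.** *Given such a $P$, a bounded number of evaluations at one random level $s\in[\sigma,2\sigma]$ yields a polynomial $\hat Q:\mathbb R^d\to\mathbb R^D$ such that, with probability at least $0.95$,*
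$$\|\hat Q-\psi\|_{C^1(B_d(0,1))}\lesssim\sigma^{\beta-1}.$$

Both lemmas are proved in Appendix B. The difficulty is that posterior means miss $M$ by about $\sigma^2$, in a way that depends on the unknown rough density. We remove this bias by measuring the posterior moments that cause it.

### 5.3 Proof of Theorem 3.1

The failure probabilities below add up to $O(\delta)$, which suffices after rescaling $\delta$.

**Part (i).** Take $y_1$ from Proposition 5.1. For $\beta=1$ this point satisfies both bounds.

For $\beta\ge2$, we have $\operatorname{dist}(y_1,M)\le\sigma_\beta/4$, so we may apply Lemmas 5.2 and 5.3 at $y_1$. Its nearest point is $v=y_1+s\psi(z_0)$, where $\|z_0\|\le\|\psi(z_0)\|\le1/4$. By (5.1), the function $\phi=\|\psi\|^2/2$ has Hessian at least $\frac12\mathrm{Id}_d$ on the unit ball. Also $\nabla\phi(z_0)=0$.

Let $\hat z$ minimize $\|\hat Q\|$ over the closed unit ball. Since $\|\psi\|\ge1$ on the boundary, $\hat z$ is an interior critical point of $\|\hat Q\|^2$. Hence $\|\nabla\phi(\hat z)\|\lesssim\sigma_\beta^{\beta-1}$, and strong convexity gives $\|\hat z-z_0\|\lesssim\sigma_\beta^{\beta-1}$. Thus $y_1+s\hat Q(\hat z)$ is within $O(\rho)$ of $v$ with probability at least $0.9$.

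A majority vote over $O(\log\frac1\delta)$ independent runs gives $y_2$ with $\|y_2-v\|\lesssim\rho$. In particular, $\|y_2-y\|\le C_0(\operatorname{dist}(y,M)+\rho)$ for a constant $C_0$.

Return $y$ if $\|y_2-y\|\le2C_0\rho$, and return $y_2$ otherwise. In the second case $\operatorname{dist}(y,M)>\rho$, so both bounds hold in either case. A final projection onto the unit ball does not increase the distance to any point of $M$, so it preserves them up to constants.

**Part (ii).** Let $x=y+\sigma Z$ and $\sigma'=\max\{\sigma_1,15\sigma\sqrt{\log(1/\delta)}\}$. If $\sigma'>1$, return $0$. Otherwise consider
$$\hat e_s\big(x+\sqrt{s^2-\sigma^2}\,Z'\big),$$
where $s$ is uniform on $[\sigma',2\sigma']$ and $Z'$ is a fresh Gaussian vector. Averaged over $Z$, this is a probe at $(y,\sigma')$. By Propositions 4.1 and 4.2, it is within $C\sigma'$ of $y$ with probability at least $0.9$.

Let $q(Z)$ be the conditional probability that it is not. Two Gaussians with covariance $\kappa^2\mathrm{Id}_D$ and means $x,x'$ are within $\|x-x'\|/(2\kappa)$ in total variation. So $q$ is $(\sigma/\sigma')$-Lipschitz, as in randomized smoothing [10]. Gaussian concentration gives
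$$\mathbb P(q(Z)>0.2)\le\exp\big(-\sigma'^2/(200\sigma^2)\big)\le\delta .$$
A majority vote over independent pairs $(s,Z')$ now gives $y_1$ with $\|y_1-y\|\lesssim\sigma'$. This proves the claim unless $\beta\ge2$ and $\sigma'=\sigma_1$.

In the remaining case, apply Lemmas 5.2 and 5.3 at $y_1$ and form
$$y_1+s\hat Q\big(P^T(x-y_1)/s\big).$$
We have $y=y_1+s\psi(P^T(y-y_1)/s)$. So if $\|P^TZ\|\le C\sqrt{\log(1/\delta)}$, the argument of $\hat Q$ lies in the unit ball and the error is $O(\rho+\sigma\sqrt{\log(1/\delta)})$.

It remains to control the dependence of $P$ on $Z$. The matrix $P$ is a function of the $N_0$ queries $(s,x)$ alone. Given $Z$ and $y_1$, their law is within $O(\sigma_1/\sigma_\beta)\le0.05$ in total variation of the law of queries centered at $y$.

A matrix $P_0$ built from the latter queries is independent of $Z$, so $\mathbb P(\|P_0^TZ\|>C\sqrt{\log(1/\delta)})\le\delta/20$. By Markov's inequality, the conditional probability of this event given $Z$ is at most $0.05$, outside a set of $Z$ of probability $\delta$. Each run then succeeds with conditional probability at least $0.8$, and a majority vote completes the proof. ∎

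## 6 Wasserstein Convergence

We start from a standard discretization of the reverse process. Appendix C gives the proof, which follows the martingale arguments of [19, 20].

**Proposition 6.1.** *For $\varepsilon\le\sigma\le1$, at most $\varepsilon^{-2}$ evaluations suffice to sample from a law $\hat\mu_\sigma$ with*
$$\mathsf{KL}(\mu_\sigma\|\hat\mu_\sigma)\lesssim\varepsilon^2\big(\sigma^{-2}+\log(1/\varepsilon)\big).$$

Any faster sampler with this guarantee can be used in its place.

For a nonempty closed set $A\subset M$, write $A^r=\{v\in M:d_M(v,A)\le r\}$. Let $\Theta(p)=\arcsin\sqrt p$. The quantity $|\Theta(p)-\Theta(q)|$ is the angle between the unit vectors $(\sqrt p,\sqrt{1-p})$ and $(\sqrt q,\sqrt{1-q})$. The usual bounds on Hellinger distance therefore give
$$|\Theta(p)-\Theta(q)|\le2\sqrt{2|p-q|},\qquad|\Theta(\nu_0(A))-\Theta(\nu(A))|\le2\sqrt{\mathsf{KL}(\nu_0\|\nu)}.\tag{6.1}$$

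The following geometric facts are also proved in Appendix C.

**Lemma 6.2.** *Assume B and C with $d\ge2$, and let $A\subset M$ be nonempty and closed.*

*(i) For every $r>0$, either $A^{3r}=M$ or $\Theta(\mu(A^{3r}))\ge\Theta(\mu(A))+cr^{d/2}$.*

*(ii) Given $C_1,c_1>0$, there is a constant $K$ such that for all $\sigma\le1$,*
$$\int\min\big\{1,C_1e^{-c_1d_M(v,A)^2/\sigma^2}\big\}\,\mu(dv)\le\mu(A^{K\sigma}).$$

**Proof of Theorem 3.2.** Let $\sigma=\sigma_1$, so that $\varepsilon^2/\sigma^2=\sigma^d$. Draw $X\sim\hat\mu_\sigma$ and a uniform $s\in[\sigma,2\sigma]$, and set
$$Y_0=\hat e_s\big(X+\sqrt{s^2-\sigma^2}\,Z'\big),\qquad\hat Y=\mathcal C(Y_0).$$

For the analysis, let $V$ be a point of $M$ nearest to $\hat Y$ if both bounds of Theorem 3.1(i) hold, and nearest to $Y_0$ otherwise. Then $\|\hat Y-V\|\lesssim\rho$ with probability at least $1-\delta$. Moreover, $\|V-Y_0\|\lesssim\operatorname{dist}(Y_0,M)$ *always*. It suffices to show that the law $\nu$ of $V$ satisfies $W_\infty(\mu,\nu)\lesssim\sigma$.

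Let $\nu_0$ be the law of $V$ when the same procedure starts from $X=Y+\sigma Z$. By data processing and Proposition 6.1, $\mathsf{KL}(\nu_0\|\nu)\lesssim\sigma^d$.

In this second experiment, $d_M(V,Y)\lesssim\|Y_0-Y\|$. By (4.4) and Markov's inequality, the error of $\hat e_s$ exceeds $\sigma$ with probability at most $10\sigma^d$. Outside this event, (4.2) gives $d_M(V,Y)\lesssim\sigma\sqrt{1+G}$, where $G$ has an exponential tail conditionally on $Y$. Lemma 6.2(ii) now yields
$$\nu_0(A)\le\mu(A^{K\sigma})+10\sigma^d .$$
The two inequalities in (6.1) then give
$$\Theta(\nu(A))\le\Theta(\mu(A^{K\sigma}))+C\sigma^{d/2}.$$

Apply Lemma 6.2(i) to $A^{K\sigma}$, with $r$ a large constant multiple of $\sigma$. In either alternative, $\nu(A)\le\mu(A^{K\sigma+3r})$. This holds for all closed $A$, so Strassen's theorem [23] provides a coupling of $\nu$ and $\mu$ at distance at most $K\sigma+3r$ almost surely. Glue it to the joint law of $(V,\hat Y)$. ∎

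## 7 Lower Bounds

**Proof of Theorem 3.3.** Give the sampler the exact denoiser of $\mu^0$, and let $\nu$ be its output law. By (2.1), this same denoiser satisfies Assumption A for every $\mu$ with $W_2^2(\mu,\mu^0)\le\varepsilon^2/2$.

*(i)* If $\nu$ puts mass at least $1/2$ farther than $r$ from $M^0$, take $\mu=\mu^0$. Otherwise let $w=c_1(\varepsilon/r)^{2/d}$ for a small constant $c_1$. Then
$$rw^{-\beta}=c_1^{-\beta}(r/\rho)^{1+2\beta/d}$$
is as small as we wish once $r\le c\rho$. In particular, $r<w/8$.

By covering the sphere, we find $v_0\in M^0$ such that
$$E=\{y:\operatorname{dist}(y,M^0)\le r,\ \|y-v_0\|\le w/2\}$$
has $\nu(E)\gtrsim w^d\asymp\varepsilon^2/r^2$.

Take a smooth cutoff $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Move each $v\in M^0$ radially outward by $3r\chi(\|v-v_0\|/w)$, and let $\mu$ be the image of $\mu^0$. The displacement has $C^\beta$ norm $O(rw^{-\beta})$, and $W_2^2(\mu,\mu^0)\le Cr^2w^d\le\varepsilon^2/2$. So the pair is admissible.

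Points with $\|v-v_0\|\le w$ now have norm $1/2+3r$, while points of $E$ have norm at most $1/2+r$. All other points of the new support are at least $w/2-3r>r$ from $E$. Thus all of $E$ is farther than $r$ from the support of $\mu$.

*(ii)* Take spherical caps $A,A'$ of geodesic radius $w=c_1\sigma_1$ whose centers are $3w$ apart. Let $\mu^1$ have density $3/2$ on $A$, $1/2$ on $A'$ and $1$ elsewhere, relative to $\mu^0$. Then $W_2^2(\mu^1,\mu^0)\le Cw^{d+2}\le\varepsilon^2/2$.

Choose $c_2$ so that the $2c_2w$-neighborhood of $A$ has $\mu^0$-measure at most $\frac54\mu^0(A)$. Suppose $\nu$ could be coupled to each of $\mu^0$ and $\mu^1$ within distance $c_2w$, except with probability less than $\mu^0(A)/8$. Gluing the two couplings would give
$$\tfrac32\mu^0(A)=\mu^1(A)<\tfrac54\mu^0(A)+\tfrac14\mu^0(A),$$
a contradiction. Since $\mu^0(A)\asymp\sigma_1^d$, the claim follows. ∎

If Assumption A is strengthened to bound the loss summed over all dyadic blocks, the same proofs apply with $c\varepsilon/\sqrt{\log(1/\varepsilon)}$ in place of $\varepsilon$.

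**Proof of Corollary 3.4.** Theorems 3.1(i) and 3.3(i) give everything except the upper bound for $\varepsilon\le r\le c\rho$. For that bound, use the uncorrected output $Y_0$ of Section 6 with $\sigma=r$.

When $X\sim\mu_r$, (2.2) and (4.2) put the exact denoiser within $Cr^2(1+G)$ of $M$. Together with (4.4), this gives
$$\mathbb P(\operatorname{dist}(Y_0,M)>r)\lesssim e^{-c/r}+\varepsilon^2/r^2\lesssim\varepsilon^2/r^2 .$$
Proposition 6.1 and (6.1) transfer this bound to $X\sim\hat\mu_r$. ∎

## 8 Conclusion and Future work

Under the manifold hypothesis, a denoiser that is accurate on average can correct every point down to distance $\varepsilon^{2\beta/(2\beta+d)}$ from the data, in any ambient dimension. Below that distance, no sampler improves on the order given by Markov's inequality.

Two questions remain. Our $W_\infty$ exponent is optimal for bounded densities, but we have not determined the exponent when the density is also smooth. Our constants, including the number of probes per round, also grow at least exponentially with $d$. We do not know whether the same resolution can be reached with a number of probes polynomial in $d$.

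## A Concentration of the Posterior

**Proof of Proposition 4.1.** Write $w=(Y-v)/s$. For $\lambda>0$ define
$$G_\lambda=\sup_{Y\in M}\big(|\langle Z,w\rangle|-\lambda\|w\|^2\big)\ge0 .$$
By Assumption B and a packing argument, the values of $w$ with $\|w\|\le r$ are covered by $C(r/t)^d$ balls of radius $t$, for every $t\le r$. Dudley's entropy bound and the Borell–TIS inequality [24] give
$$\mathbb P\Big(\sup_{\|w\|\le r}|\langle Z,w\rangle|>t\Big)\le Ce^{-t^2/(4r^2)}.$$
Apply this to $\|w\|\le1$ and to each shell $r/2<\|w\|\le r$ with $r=2,4,8,\dots$. We obtain
$$\mathbb P(G_\lambda>t)\le Ce^{-t^2/4}+C\sum_re^{-\lambda t/8-\lambda^2r^2/64}\le C_\lambda e^{-c_\lambda t}.$$

Put $G=G_{1/8}$ and $b=(y-v)/s$. The density of $\Pi$ with respect to $\mu$ is proportional to $\exp(\langle Z+b,w\rangle-\|w\|^2/2)$, and
$$|\langle Z+b,w\rangle|\le G+2\|b\|^2+\|w\|^2/4 .$$
Restricting the normalizing integral to $\|w\|\le1$ gives
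$$\int e^{\|w\|^2/8}d\Pi\le e^{2G+4\|b\|^2+3/4}\,\frac{\int e^{-\|w\|^2/8}d\mu}{\mu(B(v,s))}.$$
The fraction is bounded by Assumption B, which proves (4.1). Jensen's inequality then gives
$$\int\|w\|^2d\Pi\le C+16G+32\|b\|^2,$$
which proves (4.2).

For (4.3), regard $m(Z)=\int w\,d\Pi$ as a function of $Z$. It is bounded and smooth, and its Jacobian is $\operatorname{Cov}_\Pi(w)$. Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}\operatorname{Cov}_\Pi(w)=\mathbb E\langle Z,m(Z)\rangle\le\mathbb EG_\lambda+\lambda\,\mathbb E\!\int\|w\|^2d\Pi\le C_\lambda+32\lambda\|b\|^2.$$
Since $\Pi$ is supported on $M$, we have $\operatorname{dist}(e_s(x),M)^2\le s^2\operatorname{tr}\operatorname{Cov}_\Pi(w)$. Replace $\lambda$ by $\lambda/32$ to conclude. ∎

## B Manifold Approximation

Throughout this appendix, $\sigma=\sigma_\beta$.

**Proof of Lemma 5.2.** Let $\xi_1,\dots,\xi_d$ be an orthonormal basis of $T$, and put $\xi_0=0$. For a constant $R$, set $y_l=y+R\sigma\xi_l$. By (2.2), $\operatorname{dist}(y_l,M)\le\sigma/4+CR^2\sigma^2\le\sigma$ for small $\varepsilon$.

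By (4.2), there is $C_1$, independent of $R$, such that
$$E_l=\{(s,x):\|e_s(x)-y_l\|\le C_1\sigma\}$$
has probability at least $1/2$ under a probe at $(y_l,\sigma)$. The likelihood ratio of that probe with respect to a probe at $(y,\sigma)$ has second moment at most $e^{R^2}$. By Cauchy–Schwarz, $E_l$ has probability at least $e^{-R^2}/4$ under a probe at $(y,\sigma)$.

Fix $R=1+(2C_1+2)\sqrt d$. Choose $N_0$ so that, with probability at least $0.98$, each $E_l$ contains one of the $N_0$ queries. By Propositions 4.1 and 4.2, with probability at least $0.98$ all $N_0$ probes satisfy
$$\|\hat e_s(x)-e_s(x)\|\le C\sigma^2\le\sigma,\qquad\int\|Y-v\|^2d\Pi\le C\sigma^2 .$$

On these events, $U$ has a column within $2C_1+2$ of $R\xi_l$ for each $1\le l\le d$. Its $d$-th singular value is therefore at least $1$, so $P=UW$ for a matrix $W$ with $\|W\|_{op}\le1$. Integrating the first inequality of (2.2) against the posteriors gives $\|\mathrm{pr}_{T^\perp}U\|_{op}\lesssim\sigma$. The lemma follows. ∎

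**Proof of Lemma 5.3.** Draw one pair $(s,Z)$ as in a probe. For $Y\in M$, write $u=(Y-y)/s$ and $z=P^Tu$. For $t\in\mathbb R^d$, let $\Pi_t$ be the posterior at level $s$ given $y+sPt+sZ$. For multi-indices $S$, put
$$g(t)=\frac{e_s(y+sPt+sZ)-y}{s}=\int u\,d\Pi_t,\qquad m_S(t)=\int z^S\,d\Pi_t .$$
Define $\hat g$ by using $\hat e_s$ in place of $e_s$.

The measure $\Pi_t$ is the tilt of $\Pi_0$ by $e^{\langle t,z\rangle}$. So $\Lambda(t)=\log\int e^{\langle t,z\rangle}d\Pi_0$ satisfies $\nabla\Lambda=P^Tg$, and its derivatives at $t$ are the cumulants of $z$ under $\Pi_t$.

*Step 1: an invertible moment matrix.* Fix a set $\{\omega_j\}\subset B_d(0,1)$ that is unisolvent for polynomials of degree less than $\beta$. This means that the square matrix $(\omega_j^S)_{j,|S|<\beta}$ is invertible. Put $t_j=R\omega_j$ for a new constant $R\ge1$.

By Lemma 5.2 and (2.2), all centers $y+sPt$ with $\|t\|\le R+1$ are within $\sigma/4+C_R\sigma^2\le\sigma$ of $M$. Apply (4.1) at the centers $y+sPt_j$. With probability at least $0.98$, for all $j$,
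$$\int e^{\|u-Pt_j\|^2/16}d\Pi_{t_j}\le C,\tag{B.1}$$
where $C$ does not depend on $R$. Hence $R^{-|S|}m_S(t_j)=\omega_j^S+O(1/R)$. Fix $R$ so large that the matrix $(m_S(t_j))_{j,|S|<\beta}$ has a bounded inverse.

The bound (B.1) also shows that each derivative of $\Lambda$ of fixed positive order is bounded on $B_d(t_j,1)$. Indeed, it bounds the moment generating function of $z-t_j$ and its derivatives from above, and Jensen's inequality bounds that function from below.

*Step 2: a linear system for the chart.* Let $Q(z)=\sum_{|S|<\beta}a_Sz^S$ be the Taylor polynomial of $\psi$ at $0$. By (5.1), $\|a_0\|\lesssim1$ and $\|a_S\|\lesssim\sigma^{|S|-1}$ for $|S|\ge1$. For every $Y\in M$,
$$\|u-Q(z)\|\lesssim\sigma^{\beta-1}\|u\|^\beta .$$
For $Y\in B(v,c)$ this is Taylor's theorem, since $u=\psi(z)$ and $\|z\|\le\|u\|$. For other $Y$ we have $\sigma\|u\|\gtrsim1$, so $u$ and each term of $Q(z)$ satisfy the bound separately. Integrating and using (B.1), we get
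$$g(t_j)=\sum_{|S|<\beta}a_S\,m_S(t_j)+O(\sigma^{\beta-1}).\tag{B.2}$$

*Step 3: measuring the moments.* Fix a set $\Omega\subset B_d(0,1)$ that is unisolvent for degree less than $\beta^2$, and let $h=\sigma^{1/\beta}$. Evaluate $\hat g$ at each $t_j$ and on each set $t_j+h\Omega$. By Proposition 4.2 and a union bound, with probability at least $0.98$ all these values have error $O(\sigma^{\beta-1})$.

Interpolate $P^T\hat g$ on $t_j+h\Omega$. For $l\le\beta-2$, the derivatives of order $l$ of the interpolant at $t_j$ approximate those of $\nabla\Lambda$ with error
$$O\big((h^{\beta^2}+\sigma^{\beta-1})h^{-l}\big)=O(\sigma^{\beta-2}).$$
Moments are fixed polynomials in cumulants. We thus obtain estimates $\hat m_S(t_j)$ with error $O(\sigma^{\beta-2})$ for $2\le|S|<\beta$. For $|S|=1$, the coordinates of $P^T\hat g(t_j)$ give estimates with error $O(\sigma^{\beta-1})$. Set $\hat m_0=1$.

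Since $\|a_S\|\lesssim\sigma$ for $|S|\ge2$, equation (B.2) becomes
$$\hat g(t_j)=\sum_{|S|<\beta}a_S\,\hat m_S(t_j)+O(\sigma^{\beta-1}).$$
The matrix $(\hat m_S(t_j))$ is within $O(\sigma)$ of $(m_S(t_j))$, so it also has a bounded inverse. Solving $\hat g(t_j)=\sum_S\hat a_S\hat m_S(t_j)$ therefore gives $\|\hat a_S-a_S\|\lesssim\sigma^{\beta-1}$.

Take $\hat Q(z)=\sum_S\hat a_Sz^S$. The lemma follows because $\|Q-\psi\|_{C^1(B_d(0,1))}\lesssim\sigma^{\beta-1}$ by (5.1). ∎

## C Proofs for Section 6

**Proof of Proposition 6.1.** Let $U_\gamma=\gamma Y+B_\gamma$, where $B$ is an independent Brownian motion. Then $U_\gamma/\gamma\sim\mu_{\gamma^{-1/2}}$. In its own filtration, $U$ is a Brownian motion plus the drift $m_\gamma=e_{\gamma^{-1/2}}(U_\gamma/\gamma)$. This drift is a martingale of norm at most $1$.

Put $\Gamma=\sigma^{-2}$ and $h=\varepsilon^2\Gamma$. Let $\gamma_i=(i+\zeta)h$ for $i\ge1$, where $\zeta$ is uniform on $[0,1]$. The random shift follows [4, Section 6.1].

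Simulate $\hat U$ from $0$, with zero drift until $\gamma_1$ and constant drift $\hat e_{\gamma_i^{-1/2}}(\hat U_{\gamma_i}/\gamma_i)$ on $[\gamma_i,\gamma_{i+1})$. Output $\hat U_\Gamma/\Gamma$. This takes at most $\Gamma/h=\varepsilon^{-2}$ evaluations.

Both drifts are bounded, so Girsanov's theorem applies. Given $\zeta$, it and the orthogonality of martingale increments bound twice the relative entropy by
$$\gamma_1+h\sum_{i:\gamma_i<\Gamma}\Big(\mathcal E(\gamma_i^{-1/2})+\mathbb E\|m_{\gamma_{i+1}}\|^2-\mathbb E\|m_{\gamma_i}\|^2\Big)\le3h+h\sum_{i:\gamma_i<\Gamma}\mathcal E(\gamma_i^{-1/2}).$$
Average over $\zeta$ and use convexity. The last term becomes $2\int_\sigma^{\sigma/\varepsilon}\mathcal E(s)s^{-3}ds$. By Assumption A, a block $[b,2b]$ contributes at most $(1+b^{-2})\varepsilon^2$ to this integral. Summing over the blocks proves the claim. ∎

**Proof of Lemma 6.2.** *(i)* We use the isoperimetric inequality of [5]. Consider a closed connected $d$-manifold with Ricci curvature bounded below and diameter bounded above. A set of normalized volume $p$ has normalized outer Minkowski content at least $c\min(p,1-p)^{1-1/d}$, where $c$ depends only on $d$ and these bounds. The density bounds transfer this inequality to $\mu$.

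Thus the nondecreasing function $m(t)=\mu(A^t)$ satisfies $m'\gtrsim\min(m,1-m)^{1-1/d}$ almost everywhere. Suppose $A^{3r}\ne M$. For $t\in[r,2r]$, both $A^t$ and its complement contain a geodesic ball of radius $r$, so $\min(m,1-m)\gtrsim r^d$. Since $d\ge2$,
$$\frac{d}{dt}\Theta(m(t))\gtrsim\min(m,1-m)^{1/2-1/d}\gtrsim r^{d/2-1}$$
for almost every such $t$. Integrate over $[r,2r]$ and use monotonicity.

*(ii)* Let $K=R+3$ for a large constant $R$, and let $S=A^{K\sigma}\setminus A^{R\sigma}$. The integrand is at most $1$ on $A^{R\sigma}$ and at most $1/2$ on $S$. It therefore suffices to bound the integral outside $A^{K\sigma}$ by $\mu(S)/2$.

Take a maximal $2\sigma$-separated subset $v_1,\dots,v_N$ of the level set $\{d_M(\cdot,A)=(R+2)\sigma\}$. The open geodesic balls of radius $\sigma$ around these points are disjoint and lie in $S$. Hence $\mu(S)\gtrsim N\sigma^d$.

If $v\notin A^{K\sigma}$, a shortest path from $v$ to $A$ crosses the level set. So $d_M(v,A)\ge d_M(v,v_i)+R\sigma$ for some $i$. By Assumption B, the integral outside $A^{K\sigma}$ is at most
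$$C_1e^{-c_1R^2}\sum_{i=1}^N\int e^{-c_1\|v-v_i\|^2/\sigma^2}\mu(dv)\le Ce^{-c_1R^2}N\sigma^d .$$
For large $R$, this is at most $\mu(S)/2$. ∎
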